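\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}
\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\Toep}{\mathsf T}
\newcommand{\dirac}{\mathsf d}
\newcommand{\mx}[1]{\|#1\|_{\max}}

\title{Estimating Common Dynamics in High-Dimensional Vector
Autoregressive Models with Frequent Mean Shifts}
\author{Claude}
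\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textsc{Abstract:}
We ask how often the mean of a high-dimensional vector autoregression (VAR)
can change before its common dynamics become harder to estimate. For a
Gaussian VAR of dimension $p$ and order $d$, observed at $n$ times, we find
an exact threshold in the length of the shortest regime. If every regime has
at least $2d+1$ observations, the transition matrices can be estimated
entrywise at the rate $(\log p/n)^{1/2}$, which is optimal even for a constant
mean. The number of changes may be proportional to $n$, and the jumps may have
any size and direction. If regimes of length $L$ are allowed, where
$2\le L\le 2d$, the minimax rate is $(\log p/n)^{1/4}$.

One three-step estimator attains both rates without locating any change and
without knowing the number or spacing of the changes. The threshold is forced
by the seasonal autoregression with coefficient $\sqrt2-1$, at which a
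perturbation of the dynamics can be imitated by regimes of lengths
$2d,3d,\ldots$. We also determine, up to logarithms, how the rate depends on the
number of changes, and we classify every scalar autoregression by its local
rate.

\section{Introduction}\label{sec:intro}

High-dimensional VARs are a standard description of large panels of economic
time series, and regularized estimation of their transition matrices is well
understood for stationary data \citep{basu,han}. Long panels, however, often
contain level shifts. Unmodeled shifts look like persistence, and persistence
in turn obscures the shifts.

\citet{skm} study this interaction when the mean changes but the dynamics do
not. Their multiple-change model is
\begin{equation}\label{eq:model}
y_t=\eta_t+e_t,\qquad e_t=\sum_{i=1}^dA_ie_{t-i}+\varepsilon_t,
\qquad t=1,\ldots,n,
\end{equation}
where $\eta_t\in\mathbb R^p$ is piecewise constant and $e_t$ is a stationary
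Gaussian VAR. They locate the changes, fit the VAR on the resulting blocks, and
use it as a filter to improve the locations. With $m$ changes and $s$ nonzero
coefficients, their Proposition~3.3 bounds the Frobenius error of the fitted
VAR by a multiple of
\begin{equation}\label{eq:skm}
\sqrt{s\{\log p+(m+1)\log n\}/n}.
\end{equation}
It requires the shortest regime to grow with $n$ and every jump to be large
enough to locate. This raises the question of what the changes really cost. Is
the term in $m$ necessary, and how long must a regime be?

Earlier work on this question is mainly univariate. \citet{chakar} estimate an
AR(1) coefficient robustly under a fixed number of changes. \citet{gallagher}
obtain the root-$n$ rate for AR($d$) errors when the jumps are bounded and
$m=o(\sqrt n)$. Difference-based methods are also available for finitely
dependent errors \citep{munk} and for high-dimensional long-run covariance
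matrices \citep{lsf}. The work closest to ours assumes only a minimal regime
length $L$. For independent errors, \citet{hao}, building on \citet{muller},
characterize the equivariant unbiased quadratic estimators of the variance.
\citet{sip} show that certain quadratic forms remove the mean under serial
dependence. These forms estimate the second differences of the autocovariance
at lags below $L$, and are used there to test for white noise. In both papers
the variances grow with the sum of squared jumps. We take from \citet{sip} the
idea of working with these second differences.

Our main contribution is the minimax rate for the transition matrices in
\eqref{eq:model}, over all estimators and all jump sizes. When the number of
changes may be proportional to $n$, the entrywise rate is
\[
\Big(\frac{\log(ep)}n\Big)^{1/2}\quad\text{if }L\ge2d+1,
\qquad\qquad
\Big(\frac{\log(ep)}n\Big)^{1/4}\quad\text{if }2\le L\le2d.
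\]
Thus a VAR(1) whose mean changes at every third observation can be estimated
at the stationary rate, and one whose regimes may have length two cannot. For
$L\ge2d+1$ and sparse coefficients, thresholding gives \eqref{eq:skm} without
the term $(m+1)\log n$.

The upper bounds need two ingredients. First, we estimate the second
differences with bounded statistics, so that jump sizes drop out. At lags of
$L$ or more these statistics are biased, and we control the bias using the fact
that two jumps are never adjacent. Second, we show that $2d$ second differences
determine the VAR stably, with constants free of $p$, through two linear
programs.

Our second contribution describes the slow regime in more detail. With at most
$m$ changes and $p$ polynomial in $n$, the rate for $2\le L\le2d$ is
$n^{-1/2}+\min\{m/n,n^{-1/4}\}$ up to logarithms. For scalar autoregressions we
give an explicit algebraic criterion that decides whether the local rate is
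$n^{-1/2}$ or $n^{-1/4}$.

Section~\ref{sec:est} presents the estimator and its guarantees.
Section~\ref{sec:minimax} gives the minimax results, and
Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\paragraph{Notation:}
For a matrix $H$ with entries $H^{ij}$, $\mx H$ is the largest absolute entry,
$\|H\|_\infty$ the largest absolute row sum, $\|H\|_2$ the operator norm and
$\|H\|_F$ the Frobenius norm. We write $\one_I$ for the indicator vector of an
integer interval $I$, and $x_+=\max\{x,0\}$. For an even sequence $\gamma$,
$\Toep(\gamma)$ is the $n\times n$ matrix with entries $\gamma_{s-t}$. The lag
order $d\ge1$ is fixed, and $\lambda_n:=\sqrt{\log(ep)/n}$.

\section{Estimation of the common dynamics}\label{sec:est}

Put $\bA=(A_1,\ldots,A_d)$, $A(z)=\bI_p-\sum_iA_iz^i$ and
$\Gamma_k=E e_te_{t-k}^\top$. Let $\Gamma_x$ be the covariance matrix of
$(e_{t-1}^\top,\ldots,e_{t-d}^\top)^\top$; its $(i,k)$ block is
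$\Gamma_{k-i}$.

\begin{assumption}\label{ass:var}
The innovations are independent $N(0,\Sigma)$ vectors with unknown positive
definite $\Sigma$, and $\det A(z)\ne0$ for $|z|\le1$. For a fixed constant $M$,
\[
\max\Big\{\|\bA\|_\infty,\ \|A(1)^{-1}\|_\infty,\ \|\Gamma_x^{-1}\|_\infty,\
\sum_{k\in\mathbb Z}\|\Gamma_k\|_\infty\Big\}\le M.
\]
\end{assumption}

\begin{assumption}\label{ass:mean}
The sequence $\eta_1,\ldots,\eta_n$ has at most $m\le n/3$ changes, and every
regime has length at least $L\ge2$.
\end{assumption}

Row-sum conditions are customary for entrywise estimation; compare
\citet{han}. The bound $m\le n/3$ is no restriction when $L\ge3$.

The estimator uses only the differences $z_t=y_t-y_{t-1}=J_t+u_t$, where
$J_t=\eta_t-\eta_{t-1}$ and $u_t=e_t-e_{t-1}$. Their autocovariances are
\begin{equation}\label{eq:G}
G_h:=E u_tu_{t-h}^\top=2\Gamma_h-\Gamma_{h-1}-\Gamma_{h+1},
\qquad \mx{G_h}\le2M.
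\end{equation}
Step~1 estimates $G_1,\ldots,G_{2d}$. Step~2 converts them into estimates of
$\Gamma_0,\ldots,\Gamma_d$. Step~3 solves the Yule--Walker equations.

\subsection{A 3-step estimator that does not locate the changes}

\paragraph{Step 1: covariances of the differences.}
To estimate $G_h^{ij}$, we add artificial Gaussian noise with covariance $-g$ to
the pair $(z_{t,i},z_{t-h,j})$ and look for the $g$ at which the product of the
signs has mean zero. At $g=G_h^{ij}$ the two variables are independent. The
product then has mean zero whenever at least one of them contains no jump,
however large the other jump is.

For $\mathbf g\in[-2M,2M]^3$, let $\xi$ be a centered Gaussian vector in
$\mathbb R^3$ with variances $9M$ and with covariances $-g_1,-g_2,-g_3$ in
positions $(1,2),(1,3),(2,3)$. With $B(x)=e^{-x^2/2}$, define
\[
F_1(x)=\sgn(x_1)\sgn(x_2),\quad F_2(x)=F_1(x)B(x_3),\quad
F_3(x)=B(x_3),\quad F_4(x)=B(x_1)B(x_3).
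\]
For coordinates $i,j$ and a lag $1\le h\le2d$, form the triples
\[
Z_t=(z_{t,i},\,z_{t-h,j},\,z_{t-1,i}),\qquad
Z_t'=(z_{t-h,j},\,z_{t,i},\,z_{t-h+1,j}).
\]
In each triple, the third entry is a time neighbor of the first. Write
$\avg_t$ for the average over $2d+2\le t\le n$, and set
\[
\widehat P_r(\mathbf g)=\avg_tE_\xi F_r(Z_t+\xi),\qquad
\widehat P_r'(\mathbf g)=\avg_tE_\xi F_r(Z_t'+\xi),\qquad r=1,\ldots,4.
\]
Since $\xi$ is integrated out, these statistics are not randomized. The
statistic $\widehat P_1=\widehat P_1'$ depends only on $g_1$, and we call it
$\widehat S(g_1)$. Likewise $\widehat P_4$ depends only on $g_2$, and
$\widehat P_3$ does not depend on $\mathbf g$.

Fix a tolerance $\varrho\in(0,1]$ and a grid $\mathcal G$ of mesh at most
$\varrho$ in $[-2M,2M]$. For $h=1$, let $\widehat G_1^{ij}$ minimize
$|\widehat S|$ over $\mathcal G$. For each coordinate $i$, put
\begin{equation}\label{eq:theta}
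\widehat\theta_i=\widehat P_3+
\big\{\widehat P_3^{\,2}-\widehat P_4(\widehat G_1^{ii})\big\}_+^{1/2}.
\end{equation}
For $h=2,\ldots,2d$ in turn, define
\[
\widehat Q(g)=(\widehat\theta_i+\widehat\theta_j)\widehat S(g)
-\widehat P_2(g,\widehat G_1^{ii},\widehat G_{h-1}^{ij})
-\widehat P_2'(g,\widehat G_1^{jj},\widehat G_{h-1}^{ij})
\]
and
\begin{equation}\label{eq:Ghat}
\widehat G_h^{ij}\in\arg\min\Big\{|\widehat S(g)|:\ g\in\mathcal G,\
|\widehat Q(g)|\le K_h\big(\varrho+\sqrt\varrho\,|\widehat S(g)|\big)\Big\},
\end{equation}
with the value zero if the set is empty. The constants $K_2,\ldots,K_{2d}$ are
chosen successively, large enough in terms of $(d,M)$. The statistic
$\widehat Q$ is a second sign correlation. In expectation it weights only those
pairs in which one member is next to a jump, and therefore has no jump itself.

\paragraph{Step 2: recovery of the autocovariances.}
Let the $p\times p$ matrices $\widehat D_0,\ldots,\widehat D_d$ solve
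\begin{equation}\label{eq:LP}
\text{minimize }\max_{d<k\le2d}\Big\|\sum_{i=0}^dD_i\widehat G_{k-i}\Big\|_{\max}
\quad\text{subject to}\quad\sum_{i=0}^dD_i=\bI_p,\quad
\max_i\|D_i\|_\infty\le M^2.
\end{equation}
Put $\widehat\Pi_k=\sum_{l=1}^{k-1}(k-l)\widehat G_l$, so that
$\widehat\Pi_0=\widehat\Pi_1=0$, and define
\begin{equation}\label{eq:Gammahat}
\begin{gathered}
\widehat V=\sum_{i=0}^d\widehat D_i(\widehat\Pi_{d+1-i}-\widehat\Pi_{d-i}),\qquad
\widehat\Gamma_0=\sum_{i=0}^d\widehat D_i\{\widehat\Pi_{d-i}-(d-i)\widehat V\},\\
\widehat\Gamma_k=\widehat\Gamma_0+k\widehat V-\widehat\Pi_k,\qquad
\widehat\Gamma_{-k}=\widehat\Gamma_k^\top,\qquad 1\le k\le d.
\end{gathered}
\end{equation}

\paragraph{Step 3: transition matrices.}
Build $\widehat\Gamma_x$ from these blocks. In the manner of \citet{han}, let
\begin{equation}\label{eq:Ahat}
\widehat\bA\in\arg\min\big\{
\mx{H\widehat\Gamma_x-(\widehat\Gamma_1,\ldots,\widehat\Gamma_d)}:
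\ \|H\|_\infty\le M\big\}.
\end{equation}
Step~1 consists of $2dp^2$ one-dimensional grid searches. Problems
\eqref{eq:LP} and \eqref{eq:Ahat} are linear programs.

\subsection{Theoretical guarantees}

In this subsection, $C_0\ge1$, $C$ and $n_0$ depend only on $(d,M)$. We assume
$n\ge n_0$ and, for a chosen $x\ge0$, take
\begin{equation}\label{eq:rho}
\varrho=C_0\sqrt{\{\log(ep)+x\}/n}\le1.
\end{equation}

\begin{proposition}\label{prop:step1}
Under Assumptions~\ref{ass:var} and \ref{ass:mean}, with probability at least
$1-e^{-x}$,
\[
\mx{\widehat G_h-G_h}\le
C\Big[\varrho+\one\{h\ge L\}\min\Big\{\frac mn,\sqrt\varrho\Big\}\Big],
\qquad h=1,\ldots,2d.
\]
\end{proposition}

The square root comes from a balance. Suppose that pairs of jumps $h$ steps
apart bias $\widehat S$ by $\beta$. Moving such a pair by one time step gives a
pair with no jumps, so $\widehat Q$ has slope of order at least $|\beta|$.
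Roughly, $\widehat S$ then has error $|\beta|$ and $\widehat Q$ has error
$\sqrt\varrho+\varrho/|\beta|$. The smaller of the two is $O(\sqrt\varrho)$.
Details are in Appendix~\ref{app:step1}.

\begin{proposition}\label{prop:step2}
Under Assumption~\ref{ass:var}, for any inputs
$\widehat G_1,\ldots,\widehat G_{2d}$, Steps~2 and 3 give
\[
\mx{\widehat\bA-\bA}\le C\max_{1\le h\le2d}\mx{\widehat G_h-G_h}.
\]
\end{proposition}

Problem \eqref{eq:LP} is a Yule--Walker system that avoids $G_0$. It can have
many solutions, as it does for white noise with $d\ge2$, so $\widehat D_i$ need
not converge. The proof in Appendix~\ref{app:step2} shows that every
approximate solution yields the right autocovariances. This is the reason for
normalizing $\sum_iD_i$ instead of $D_0$. The two propositions together give
our upper bound.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:var} and \ref{ass:mean}, there is $C_1=C_1(d,M)$ such
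that, with probability at least $1-e^{-x}$,
\[
\mx{\widehat\bA-\bA}\le
C_1\Big[\varrho+\one\{L\le2d\}\min\Big\{\frac mn,\sqrt\varrho\Big\}\Big].
\]
\end{theorem}

\begin{corollary}\label{cor:sparse}
Suppose also that $L\ge2d+1$ and that $\bA$ has at most $s$ nonzero entries.
Obtain $\widetilde\bA$ from $\widehat\bA$ by setting to zero all entries of
absolute value at most $C_1\varrho$. With probability at least $1-e^{-x}$, the
support of $\widetilde\bA$ is contained in that of $\bA$, and
$\|\widetilde\bA-\bA\|_F\le2C_1\sqrt s\,\varrho$.
\end{corollary}

\begin{remark}
Compared with \eqref{eq:skm}, Corollary~\ref{cor:sparse} has no term in $m$,
no condition on the jumps, and no growth condition on the regimes. It also
allows a general innovation covariance. On the other hand, \citet{skm} measure
dependence by spectral quantities, which may diverge, whereas we fix a row-sum
bound. Neither class of dynamics contains the other.
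\end{remark}

\section{Minimax rates and the critical regime length}\label{sec:minimax}

\subsection{Uniform rates}

Let $r_n^\ast(L,m)$ be the infimum of the numbers $r$ for which some estimator
satisfies $P(\mx{\widehat\bA-\bA}>r)\le1/4$ under every model obeying
Assumptions~\ref{ass:var} and \ref{ass:mean}.

\begin{theorem}\label{thm:minimax}
Fix $d\ge1$, $M\ge3$ and $c_\ast\in(0,1/3)$. There are positive constants
$c_0,c,C$, depending only on these, such that the following hold whenever
$\lambda_n\le c_0$ and $0\le m\le n/3$.
\begin{enumerate}
\item[(a)] If $2d+1\le L\le n$, then
$c\lambda_n\le r_n^\ast(L,m)\le C\lambda_n$.
\item[(b)] If $2\le L\le2d$ and $m\ge c_\ast n$, then
$c\lambda_n^{1/2}\le r_n^\ast(L,m)\le C\lambda_n^{1/2}$.
\item[(c)] If $2\le L\le2d$, then for every $m$,
\[
c\Big[\lambda_n+\frac{\min\{m/n,\,n^{-1/4}\}}{\log^3n}\Big]
\le r_n^\ast(L,m)\le
C\Big[\lambda_n+\min\Big\{\frac mn,\lambda_n^{1/2}\Big\}\Big].
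\]
\end{enumerate}
\end{theorem}

The lower bound in (b) rests on the following observation. Regimes of length
$h$ with independent random heights add a multiple of the triangle $(h-|k|)_+$
to the autocovariance at lag $k$. For the recursion
$e_t=(\sqrt2-1)e_{t-d}+\varepsilon_t$, a positive combination of the triangles
with $h=2d,3d,\ldots$ is tangent to the AR($d$) family. A random mean can
therefore imitate a change of size $\delta$ in the dynamics, up to an error of
order $\delta^2$. Lemma~\ref{lem:hide} shows that in one series this error
cannot be detected while $n\delta^4$ is small. For (c) we make the regimes rare
and match many moments of their heights, a device familiar from the estimation
of a null distribution \citep{caijin}.

\begin{remark}
The lower bounds use only diagonal $A_i$ and $\Sigma$. For $p=1$ they lie in the
model of \citet{skm}, with $\sigma^2$ unknown. For $p>1$ they use unequal
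innovation variances, and we do not claim them under the restriction
$\Sigma=\sigma^2\bI_p$.
\end{remark}

\subsection{Local rates for scalar autoregressions}

Let $p=1$ and write
\[
A(z)^2=\sum_{j=0}^{2d}b_jz^j,\qquad \Phi_A(k)=\sum_{j=0}^{2d}b_j|k-j|.
\]
We call $(A,L)$ \emph{degenerate} if $\Phi_A$ is constant on
$\{d+1,\ldots,L\}$. This holds trivially when $L\le d+1$.

\begin{theorem}\label{thm:local}
Fix $L\ge2$ and a stable Gaussian AR($d$) process with polynomial $A$. Let the
coefficients and the innovation variance range over a sufficiently small closed
ball around their values, and let the mean range over
Assumption~\ref{ass:mean} with $m=\lfloor n/3\rfloor$. The minimax rate for
$\bA$, defined as above, has order $n^{-1/4}$ if $(A,L)$ is degenerate and
order $n^{-1/2}$ otherwise.
\end{theorem}

\begin{remark}[Example: the seasonal autoregression]
For $A(z)=1-az^d$, the function $\Phi_A$ has slope $1-2a-a^2$ on $[d,2d]$. This
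slope vanishes at $a=\sqrt2-1$. In contrast,
$\Phi_A(2d+1)-\Phi_A(2d)=A(1)^2\ne0$ for every stable $A$, so no pair with
$L\ge2d+1$ is degenerate. Also, $\Phi_A(d+2)-\Phi_A(d+1)$ is a polynomial in the
coefficients that equals one at white noise. Hence the critical regime length
is $d+2$ for almost every scalar autoregression, although the uniform threshold
is $2d+1$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The common dynamics of a Gaussian VAR($d$) can be estimated at the stationary
rate through any mean shifts that are more than $2d$ observations apart, and
this spacing cannot be reduced. A filter can therefore be fitted before any
segmentation is attempted, even if the changes are too small or too frequent to
locate.

The logarithmic gap in Theorem~\ref{thm:minimax}(c) remains open, and we have
not treated regimes of length one. Step~1 uses Gaussianity in an essential
way, because it turns zero correlation into independence. We have not
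optimized the constants or studied the estimator numerically.

\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

\noindent Appendix~\ref{app:conv} fixes conventions.
Appendices~\ref{app:step1} and \ref{app:step2} prove the upper bounds.
Appendix~\ref{app:lower} proves Theorem~\ref{thm:minimax}(a),(b) and
Theorem~\ref{thm:local}. Appendix~\ref{app:few} proves
Theorem~\ref{thm:minimax}(c).

\section{Conventions for the proofs}\label{app:conv}

Constants $c,C$ and those in $O(\cdot)$ depend only on the quantities fixed in
the statement being proved. They never depend on $n$, $p$, $m$ or the jumps. We
take $n$ large throughout, which in Theorem~\ref{thm:minimax} follows from
$\lambda_n\le c_0$. We often use
$\mx{HH'}\le\|H\|_\infty\mx{H'}$ and $\mx{HH'}\le\mx H\|H'^\top\|_\infty$.

The lower bounds use the usual reduction to testing. Suppose that the
coefficient matrices in the supports of two priors are more than $2r$ apart in
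$\mx\cdot$, and that the two laws of the data are at total variation distance
less than $1/2$. Then $r_n^\ast\ge r$. Conditioning a prior on an event of
probability $1-o(1)$ changes the law of the data by $o(1)$ in total variation.

\section{Step 1: covariances of the differences}\label{app:step1}

\subsection{A uniform concentration event}

For deterministic $\mathbf g$, let $P_r,P_r',S$ be the expectations of
$\widehat P_r,\widehat P_r',\widehat S$. Let $\mathcal E$ be the event that
$|\widehat P_r-P_r|\le\varrho$ and $|\widehat P_r'-P_r'|\le\varrho$ for all
$i,j,h,r$ and all $\mathbf g\in[-2M,2M]^3$.

\begin{lemma}\label{lem:conc}
If $C_0$ in \eqref{eq:rho} is large enough, then $P(\mathcal E)\ge1-e^{-x}$.
\end{lemma}

\begin{proof}
The covariance matrix of $\xi$ has eigenvalues in $[5M,13M]$, and $|F_r|\le1$.
Differentiating the Gaussian density shows that the derivatives of
$E_\xi F_r(z+\xi)$ in $(z,\mathbf g)$ of order at most four are bounded,
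uniformly in $z\in\mathbb R^3$. Let $f$ be $\widehat P_r-P_r$ or
$\widehat P_r'-P_r'$. Each observation enters a bounded number of terms of the
average. So for $\iota\in\{0,1\}^3$, the centered variable
$\partial^\iota f(\mathbf g)$ is a $Cn^{-1/2}$-Lipschitz function of
$(e_t)_{t\le n}$, whatever the mean. This Gaussian vector has covariance of
operator norm at most $\sum_k\|\Gamma_k\|_\infty\le M$. By Gaussian
concentration, $\partial^\iota f(\mathbf g)$ has sub-Gaussian norm at most
$Cn^{-1/2}$.

Applying $\sup|f|\le C\int(|f|+|f'|)$ in each of the three variables gives
\[
\sup_{\mathbf g}|f(\mathbf g)|\le
C\sum_{\iota\in\{0,1\}^3}\int_{[-2M,2M]^3}|\partial^\iota f|.
\]
By Minkowski's inequality, the supremum also has sub-Gaussian norm at most
$Cn^{-1/2}$. A union bound over the $16dp^2$ functions finishes the proof.
\end{proof}

\subsection{A Gaussian expansion}

Let $X\sim N(\mu,\Xi)$ in $\mathbb R^3$. Suppose that $\Xi$ has diagonal entries
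$v_k\in[9M,11M]$, and entries $s_1,s_2,s_3\in[-4M,4M]$ in positions
$(1,2),(1,3),(2,3)$. Its eigenvalues then lie in $[M,19M]$. For a standard
normal $N$ and $v\in[9M,11M]$, put
\[
\psi_v(y)=E\sgn(y+\sqrt vN),\qquad \theta_v=(1+v)^{-1/2},
\]
\[
\omega_v(y)=\theta_v-EB(y+\sqrt vN)=\theta_v\big(1-e^{-y^2/(2+2v)}\big).
\]
Then $\psi_v(0)=\omega_v(0)=0$, and
\begin{equation}\label{eq:dom}
\psi_v(y)^2\le C\min\{y^2,1\}\le C'\omega_v(y).
\end{equation}

\begin{lemma}\label{lem:gauss}
(i) $EF_1(X)$ equals $\psi_{v_1}(\mu_1)\psi_{v_2}(\mu_2)$ at $s_1=0$. Its
derivative in $s_1$ lies in $[0,C]$, and is at least $c$ if $\mu_1=\mu_2=0$.

(ii) If $\mu_1\mu_3=0$, then, uniformly in $\mu$,
\[
\theta_{v_3}EF_1(X)-EF_2(X)=\omega_{v_3}(\mu_3)EF_1(X)
+O\big(|s_2|+|s_1s_3|+s_3^2\big).
\]
\end{lemma}

\begin{proof}
We use the identity behind the theorem of \citet{price}: the derivative of a
Gaussian density with respect to the covariance of coordinates $k\ne l$ equals
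its mixed derivative in $x_k$ and $x_l$. It shows that
$\partial_{s_1}EF_1(X)$ is four times the density of $(X_1,X_2)$ at the origin.
Together with independence at $s_1=0$, this proves (i).

Let $f(s)$ be the left side in (ii). It is the Gaussian expectation of a
bounded function, so its first and second derivatives are bounded uniformly in
$\mu$. By independence, $f(s_1,0,0)=\omega_{v_3}(\mu_3)EF_1(X)$. At $s=0$, with
$f_2$ the density of $X_2$, the same identity gives
\[
\partial_{s_3}f(0)=-2\psi_{v_1}(\mu_1)\,f_2(0)\,EB'(X_3).
\]
This vanishes if $\mu_1=0$. It also vanishes if $\mu_3=0$, because $B'$ is odd.
Hence $\partial_{s_3}f(s_1,0,s_3)=O(|s_1|+|s_3|)$. Integrate in $s_3$, and then
restore $s_2$ at a cost $O(|s_2|)$.
\end{proof}

\subsection{Completing the proof of Proposition~\ref{prop:step1}}

Work on $\mathcal E$, and note that $\varrho\ge n^{-1/2}$. Write
$\psi_i,\theta_i,\omega_i$ for the quantities above at $v=9M+G_0^{ii}$. The
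vector $Z_t+\xi$ has the form of Lemma~\ref{lem:gauss}, with
\[
\mu=(J_{t,i},J_{t-h,j},J_{t-1,i}),\qquad
s=(G_h^{ij}-g_1,\ G_1^{ii}-g_2,\ G_{h-1}^{ij}-g_3).
\]
For $Z_t'+\xi$ we have $\mu=(J_{t-h,j},J_{t,i},J_{t-h+1,j})$, and $G_1^{jj}$
replaces $G_1^{ii}$. In both cases $\mu_1\mu_3=0$, because $L\ge2$.

Fix $i,j,h$, and put $G=G_h^{ij}$ and
\[
\beta=S(G)=\avg_t\psi_i(J_{t,i})\psi_j(J_{t-h,j}).
\]
Then $|\beta|\le2m/n$, and $\beta=0$ if $h<L$. Since $m\le n/3$, at least a
quarter of the times in the average have $J_t=J_{t-h}=0$. By
Lemma~\ref{lem:gauss}(i),
\begin{equation}\label{eq:slope}
c|g-G|\le|S(g)-\beta|\le C|g-G|.
\end{equation}
Let $g^\circ$ be the grid point nearest to $G$, and write
$\widehat g=\widehat G_h^{ij}$. If $g^\circ$ is admissible in the minimization,
then $|\widehat S(\widehat g)|\le|\widehat S(g^\circ)|$, and \eqref{eq:slope}
gives
\begin{equation}\label{eq:first}
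|\widehat S(\widehat g)|\le|\beta|+C\varrho,\qquad
|\widehat g-G|\le C(|\beta|+\varrho).
\end{equation}
For $h=1$ there is no constraint and $\beta=0$, so the claim holds.

\emph{The estimate \eqref{eq:theta}.} Let
$\bar\omega=\avg_t\omega_i(J_{t-1,i})\ge0$, so that $P_3=\theta_i-\bar\omega$.
Since $\widehat G_1^{ii}-G_1^{ii}=O(\varrho)$ and
$\omega_i(J_{t,i})\omega_i(J_{t-1,i})=0$,
\begin{align*}
P_4(\widehat G_1^{ii})
&=\avg_t\{\theta_i-\omega_i(J_{t,i})\}\{\theta_i-\omega_i(J_{t-1,i})\}+O(\varrho)\\
&=\theta_i^2-2\theta_i\bar\omega+O(\varrho).
\end{align*}
The expression in braces in \eqref{eq:theta} is therefore
$\bar\omega^2+O(\varrho)$, and $\widehat\theta_i=\theta_i+O(\sqrt\varrho)$.

\emph{Induction on $h\ge2$.} Suppose that
$\mx{\widehat G_{h-1}-G_{h-1}}\le C\sqrt\varrho$. Let $S_t(g)$ be the $t$th term
of $S(g)$, and define
\[
\Lambda(g)=\avg_t\{\omega_i(J_{t-1,i})+\omega_j(J_{t-h+1,j})\}S_t(g).
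\]
Apply Lemma~\ref{lem:gauss}(ii) to both triples, with $s_2=O(\varrho)$ and
$s_3=O(\sqrt\varrho)$. Random arguments may be substituted because $\mathcal E$
is uniform in $\mathbf g$. We obtain
\begin{equation}\label{eq:Qexp}
|\widehat Q(g)-\Lambda(g)|\le
C\big(\varrho+\sqrt\varrho\,|g-G|+\sqrt\varrho\,|\widehat S(g)|\big),
\end{equation}
where $C$ does not depend on $K_h$.

If the weight of $S_t$ in $\Lambda$ is nonzero, then $J_t=0$ or $J_{t-h}=0$. For
such $t$, Lemma~\ref{lem:gauss}(i) shows that $S_t(G)=0$ and that $S_t$ is
nonincreasing in $g$. So all terms of $\Lambda(g)$ have the same sign, and
\begin{equation}\label{eq:Lambda}
c\chi|g-G|\le|\Lambda(g)|\le C|g-G|,
\end{equation}
where
\[
\chi=\avg_t\big[\omega_i(J_{t-1,i})\one\{J_{t-h}=0\}
+\omega_j(J_{t-h+1,j})\one\{J_t=0\}\big].
\]
The lower bound holds because every nonzero term of $\chi$ has
$J_t=J_{t-h}=0$. By \eqref{eq:Qexp} and \eqref{eq:Lambda}, $g^\circ$ satisfies
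the constraint in \eqref{eq:Ghat} once $K_h$ is large. Hence \eqref{eq:first}
holds.

It remains to show that $|\widehat g-G|\le C\sqrt\varrho$ when
$|\beta|>\sqrt\varrho$. If the $t$th term of $\beta$ is nonzero, there are jumps
at $t$ and $t-h$, so $J_{t+1-h}=J_{t-1}=0$. By \eqref{eq:dom}, the absolute value
of this term is at most
\[
C\omega_i(J_{t,i})\one\{J_{t+1-h}=0\}+C\omega_j(J_{t-h,j})\one\{J_{t-1}=0\}.
\]
Up to the factor $C$, these are the first summand of $\chi$ at $t+1$ and the
second at $t-1$. Thus $|\beta|\le C(\chi+1/n)$. As $|\beta|>n^{-1/4}$, it follows
that $\chi\ge c|\beta|$. Now \eqref{eq:first}--\eqref{eq:Lambda} and the
constraint at $\widehat g$ give
\[
c|\beta|\,|\widehat g-G|\le|\Lambda(\widehat g)|
\le C\{\varrho+\sqrt\varrho(|\beta|+\varrho)\}\le C'\sqrt\varrho\,|\beta|.
\]
In all cases $|\widehat g-G|\le C(\varrho+\min\{|\beta|,\sqrt\varrho\})$. This
closes the induction and proves the proposition. \qed

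\section{Steps 2 and 3: recovery of the transition matrices}\label{app:step2}

\begin{lemma}\label{lem:markov}
Let $v$ be a finite linear combination, with matrix coefficients, of the
vectors $e_t$, $t\ge t_0$. Under Assumption~\ref{ass:var},
\[
\sum_{k\ge0}\mx{\Cov(v,e_{t_0-k})}\le dM^2\max_{0\le k<d}\mx{\Cov(v,e_{t_0-k})}.
\]
\end{lemma}

\begin{proof}
Let $X=(e_{t_0}^\top,\ldots,e_{t_0-d+1}^\top)^\top$. Iterating the VAR recursion
writes $v$ as $HX$ plus a function of the innovations after $t_0$. Hence
$H=\Cov(v,X)\Gamma_x^{-1}$ and $\mx H\le M\mx{\Cov(v,X)}$. With
$H=(H_0,\ldots,H_{d-1})$, we have $\Cov(v,e_{t_0-k})=\sum_lH_l\Gamma_{k-l}$ for
$k\ge0$. Sum over $k$ and use $\sum_k\|\Gamma_k^\top\|_\infty\le M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step2}]
Let $r=\max_{h\le2d}\mx{\widehat G_h-G_h}$. The Yule--Walker equations and
\eqref{eq:G} give $G_k=\sum_iA_iG_{k-i}$ for $k\ge2$. (For $d=1$ this is the
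moment condition of \citealp{ah}.) The matrices $D_0=A(1)^{-1}$ and
$D_i=-A(1)^{-1}A_i$ are therefore feasible in \eqref{eq:LP}, with objective at
most $(d+1)M^2r$. It follows that $N_k:=\sum_i\widehat D_iG_{k-i}$ satisfies
\[
\mx{N_k}\le2(d+1)M^2r,\qquad d<k\le2d.
\]

The rest of the argument is deterministic, so we regard the $\widehat D_i$ as
fixed matrices. Put
\[
\zeta_t=\sum_i\widehat D_ie_{t-i},\qquad
R_k=\Cov(\zeta_0,e_{-k})=\sum_i\widehat D_i\Gamma_{k-i},\qquad
E_k=R_k-R_{k+1}.
\]
Then $R_k\to0$, and
\[
N_k=E_k-E_{k-1}=\Cov(2\zeta_0-\zeta_{-1}-\zeta_1,e_{-k}),\qquad
E_k=\Cov(\zeta_0-\zeta_1,e_{-k}).
\]
Lemma~\ref{lem:markov} with $t_0=-d-1$ gives $\sum_{k>d}\mx{N_k}\le Cr$. Hence
$\mx{E_k}\le Cr$ for all $k\ge d$. A second application, with $t_0=-d$, gives
$\sum_{k\ge d}\mx{E_k}\le Cr$. Hence $\mx{R_d}+\mx{R_{d+1}}\le Cr$.

Let $V=\Gamma_1-\Gamma_0$ and $\Pi_k=\sum_{l=1}^{k-1}(k-l)G_l$. Summing
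\eqref{eq:G} twice gives $\Gamma_k=\Gamma_0+kV-\Pi_k$ for $k\ge0$. Since
$\sum_i\widehat D_i=\bI_p$,
\[
R_{d+1}-R_d=V-\sum_i\widehat D_i(\Pi_{d+1-i}-\Pi_{d-i}),\qquad
R_d=\Gamma_0-\sum_i\widehat D_i\{\Pi_{d-i}-(d-i)V\}.
\]
Comparison with \eqref{eq:Gammahat} yields first $\mx{\widehat V-V}\le Cr$, and
then $\mx{\widehat\Gamma_k-\Gamma_k}\le Cr$ for $|k|\le d$.

Finally, $\bA\Gamma_x=(\Gamma_1,\ldots,\Gamma_d)$, so $\bA$ is feasible in
\eqref{eq:Ahat} with objective at most $Cr$. Therefore
$\mx{(\widehat\bA-\bA)\Gamma_x}\le Cr$. Multiply on the right by
$\Gamma_x^{-1}$.
\end{proof}

Theorem~\ref{thm:upper} follows from Propositions~\ref{prop:step1} and
\ref{prop:step2}. On its event, the thresholding in Corollary~\ref{cor:sparse}
removes every entry outside the support of $\bA$, and leaves an error of at most
$2C_1\varrho$ in each other entry. This proves the corollary. Taking $x=2$ in
Theorem~\ref{thm:upper} gives all the upper bounds in
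Theorem~\ref{thm:minimax}.

\section{Lower bounds with many changes}\label{app:lower}

For geometrically decaying weights $(w_h)_{h\ge1}$, define
\[
\kappa^w_k=\sum_{h\ge1}w_h(h-|k|)_+.
\]
Then $\Toep(\kappa^w)=\sum_Iw_{|I|}\one_I\one_I^\top$, where $I$ runs over all
integer intervals and $\one_I$ is restricted to $\{1,\ldots,n\}$.

\subsection{Tangent directions of the autoregressive family}

Stable scalar AR($d$) processes correspond, through the Yule--Walker equations,
to the vectors $\vartheta=(\gamma_0,\ldots,\gamma_d)$ with positive definite
Toeplitz matrix. This correspondence is smooth in both directions. The full
autocovariance sequence consists of the Fourier coefficients of
$\sigma^2/|A|^2$. It is a smooth $\ell_1$-valued function of $\vartheta$,
because inversion is smooth in the Wiener algebra. We call its directional
derivatives \emph{tangent sequences}. For a tangent sequence $\kappa$, let
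$\gamma(\delta)$ be the autocovariance at
$\vartheta+\delta(\kappa_0,\ldots,\kappa_d)$. Then
\begin{equation}\label{eq:taylor}
\|\gamma(\delta)-\gamma-\delta\kappa\|_{\ell_1}\le C\delta^2.
\end{equation}

\begin{lemma}\label{lem:tangent}
(i) The tangent sequences are the even sequences with
$\sum_{j=0}^{2d}b_j\kappa_{k-j}=0$ for all $k\ge d+1$. They decay geometrically.

(ii) For $L\ge d+1$, a nonzero tangent sequence that is affine on
$\{0,\ldots,L\}$ exists if and only if $(A,L)$ is degenerate.

(iii) Along a nonzero tangent sequence that is affine on $\{0,\ldots,d+1\}$, the
derivative of $\bA$ is nonzero.

(iv) Let $a=\sqrt2-1$ and $A(z)=1-az^d$. Put $w_{jd}=(j-1)a^{j-2}$ for $j\ge2$,
and $w_h=0$ otherwise. Then $\kappa^w$ is a tangent sequence.
\end{lemma}

\begin{proof}
Let $\mathsf B$ be the backshift. Differentiating $A(\mathsf B)\gamma_k=0$,
$k\ge1$, gives
\begin{equation}\label{eq:dYW}
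A(\mathsf B)\kappa_k=\sum_i\dot A_i\gamma_{k-i},\qquad k\ge1.
\end{equation}
Applying $A(\mathsf B)$ again gives the recursion in (i). An even solution of
this recursion is determined by $\kappa_0,\ldots,\kappa_d$, and these values are
free. Stability gives the decay. This proves (i).

By (i), $U-V|k|$ agrees on $|k|\le L$ with a tangent sequence exactly when
$UA(1)^2=V\Phi_A(k)$ for $d+1\le k\le L$. Since $A(1)\ne0$, this proves (ii).

For (iii), suppose that $\dot\bA=0$ and $\kappa_k=U-Vk$ for $0\le k\le d+1$.
Subtracting \eqref{eq:dYW} at $k=d$ and $k=d+1$ gives $VA(1)=0$. Either
equation then gives $UA(1)=0$. So $\kappa=0$.

For (iv), put $f(x)=\sum_jw_{jd}(jd-x)_+$ for $x\in\mathbb R$, so that
$\kappa^w_k=f(|k|)$. Since $w_{(j+1)d}-2aw_{jd}+a^2w_{(j-1)d}=\one\{j=1\}$,
\[
f(x+d)-2af(x)+a^2f(x-d)=(d-x)_+.
\]
For $x\ge d$ this is the recursion in (i) at $k=x+d$. For $1\le x<d$ we have
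$f(d-x)=f(x-d)-2(d-x)(1-a)^{-2}$, because $\sum_hw_h=(1-a)^{-2}$. Therefore
\[
\kappa^w_{x+d}-2a\kappa^w_x+a^2\kappa^w_{x-d}
=(d-x)\Big\{1-\frac{2a^2}{(1-a)^2}\Big\}=0.\qedhere
\]
\end{proof}

\subsection{A random mean that imitates Gaussian noise}

\begin{lemma}\label{lem:hide}
Fix $L$, $c_\ast\in(0,1)$, and weights $0\le w_h\le Cq^h$ with $q<1$ and $w_h=0$
for $h<L$. Let $\gamma,\gamma'$ be autocovariance sequences with
$\Toep(\gamma')\succeq c\bI$ and
$\|\gamma'-\gamma-\delta\kappa^w\|_{\ell_1}\le C\delta^2$. For small enough
$\delta>0$ there is a random $\eta\in\mathbb R^n$ with the following properties.
All its regimes have length at least $L$. It has more than $c_\ast n$ changes
with probability at most $e^{-c_\ast^2n/2}$. The law $P$ of $\eta$ plus
independent $N(0,\Toep(\gamma))$ noise satisfies
\[
1+\chi^2\big(P,N(0,\Toep(\gamma'))\big)\le\exp\{C'(n\delta^4+\delta^2)\}.
\]
\end{lemma}

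\begin{proof}
Choose $0<\pi\le c_\ast/2$ with $1-\pi>q$. Mark each of $1,\ldots,n$
independently with probability $\pi$. Call $t\in[L,n-L]$ a cut if it is marked
and its $L-1$ predecessors are not. Cuts are at least $L$ apart, and
Hoeffding's inequality bounds their number as stated. Call $(t,t']$ a block if
$t$ and $t'$ are consecutive cuts. An interval of length $h\ge L$ inside
$(L,n-L]$ is a block with a probability $\pi_h\ge\pi^2(1-\pi)^{h+L}$ that does
not depend on its position.

Give each block $I$ an independent $N(0,\delta w_{|I|}/\pi_{|I|})$ height, and
set $\eta=0$ outside the blocks. Given the marks, the data are
$N(0,\Toep(\gamma)+\delta W)$, where
\[
W=\sum_{\text{blocks }I}\frac{w_{|I|}}{\pi_{|I|}}\one_I\one_I^\top,\qquad
\|W\|_2\le\sup_{h\ge L}\frac{hw_h}{\pi_h}\le C.
\]
The expectation of $W$ is the sum of $w_{|I|}\one_I\one_I^\top$ over
$I\subset(L,n-L]$. So
$\|EW-\Toep(\kappa^w)\|_F\le\sum_h2(h+L)hw_h\le C$. Put
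\[
H=\Toep(\gamma')^{-1/2}\{\Toep(\gamma)+\delta W-\Toep(\gamma')\}
\Toep(\gamma')^{-1/2},\qquad \bar H=EH.
\]
Then $\|H\|_2\le C\delta$ and $\|\bar H\|_F^2\le C(n\delta^4+\delta^2)$.

We use the second moment method \citep{ingster}. With $H'$ an independent copy
of $H$, a Gaussian integral and the series for $\log\det$ give
\begin{equation}\label{eq:det}
1+\chi^2=E\det(\bI-HH')^{-1/2}\le e^{Cn\delta^4}E\,e^{\tr(HH')/2}.
\end{equation}
Changing one mark affects the cuts at no more than $L$ times, and hence alters
a bounded number of blocks. For a fixed matrix $N$, it therefore changes
$\tr(HN)$ by at most $C\delta\|N\|_2$. A function $f$ of $n$ independent
variables with differences bounded by $b$ satisfies $Ee^{f-Ef}\le e^{nb^2/8}$
\citep{mcd}. Thus
\[
Ee^{\tr(HN)/2}\le\exp\{\tr(\bar HN)/2+Cn\delta^2\|N\|_2^2\}.
\]
Apply this to $H$ with $N=H'$, and then to $H'$ with $N=\bar H$. The right side
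of \eqref{eq:det} is at most $\exp\{\|\bar H\|_F^2/2+Cn\delta^4\}$.
\end{proof}

\subsection{Completing the proofs of Theorem~\ref{thm:minimax}(a),(b) and
Theorem~\ref{thm:local}}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a),(b)]
Let $\gamma$ be the autocovariance of the process in
Lemma~\ref{lem:tangent}(iv), scaled so that $\gamma_0=1$. Let $\gamma(\delta)$
be its perturbation along $\kappa^w$. This sequence is affine on
$\{0,\ldots,2d\}$, so by Lemma~\ref{lem:tangent}(iii) the two coefficient
vectors differ by at least $c\delta$. At $\delta=0$, the four quantities in
Assumption~\ref{ass:var} are $a$, $(1-a)^{-1}$, $1$ and $1+\sqrt2$, all below
$3$. So for small $\delta$ the assumption holds for any VAR whose coordinates
are independent with autocovariances $\gamma$ or $\gamma(\delta)$.

For (b), let all coordinates have autocovariance $\gamma(\delta)$ and mean zero
under the first prior. Under the second, one uniformly chosen coordinate
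instead has autocovariance $\gamma$ and the random mean of
Lemma~\ref{lem:hide}, built with $\gamma'=\gamma(\delta)$ and minimal length
$2d$. The lemma applies by \eqref{eq:taylor}. The $p$ likelihood ratios are
independent under the first prior, so the $\chi^2$ divergence of the mixture is
at most
\[
\big[\exp\{C(n\delta^4+\delta^2)\}-1\big]/p.
\]
For any $c'\in(0,1)$, taking $\delta=c\lambda_n^{1/2}$ with $c$ small makes this
at most $\{(ep)^{c'}-1\}/p\le ec'$. The total variation distance is then at most
$1/4$ for small $c'$. Conditioning the second prior on having at most $m$
changes proves (b).

Now use the same priors with all means zero. The identity in \eqref{eq:det},
with a deterministic $H$ of norm at most $C\delta$, bounds the divergence by
$(e^{Cn\delta^2}-1)/p$. Taking $\delta=c\lambda_n$ shows that
$r_n^\ast(L,m)\ge c\lambda_n$ for all $L$ and $m$. This proves (a).
\end{proof}

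\begin{proof}[Proof of Theorem~\ref{thm:local}]
A small closed ball satisfies Assumption~\ref{ass:var} for some $M$. So
Theorem~\ref{thm:upper} gives the upper bound $n^{-1/4}$ in all cases. The lower
bound $n^{-1/2}$ holds in all cases by the argument just given for zero means.

Suppose that $(A,L)$ is not degenerate, so that $L\ge d+2$. We may assume
$L\le2d+1$, since $(A,2d+1)$ is never degenerate. The kernel of the derivative
of $\vartheta\mapsto(G_1,\ldots,G_{L-1})$ consists of the tangent sequences that
are affine on $\{0,\ldots,L\}$. It is trivial by Lemma~\ref{lem:tangent}(ii), so
the map is bi-Lipschitz on a small ball. By Proposition~\ref{prop:step1}, the
minimum distance fit to $(\widehat G_1,\ldots,\widehat G_{L-1})$ over this ball
has rate $n^{-1/2}$.

Suppose that $(A,L)$ is degenerate. Take a nonzero tangent sequence $\kappa$
that is affine on $\{0,\ldots,\max(L,d+1)\}$, and put
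$w_h=\kappa_{h-1}-2\kappa_h+\kappa_{h+1}$. These weights decay geometrically and
vanish for $h<L$. We have $\kappa=\kappa^w$, because both sequences tend to zero
and have the same second differences at positive lags. Split $w=w^+-w^-$ into
positive and negative parts, and put $\gamma'=\gamma+\delta\kappa^{w^+}$. By
\eqref{eq:taylor}, Lemma~\ref{lem:hide} applies with this $\gamma'$ and
$c_\ast=1/4$ both to $(\gamma,w^+)$ and to $(\gamma(\delta),w^-)$. For
$\delta=cn^{-1/4}$, both laws are within $1/8$ of $N(0,\Toep(\gamma'))$ in total
variation. Their coefficients differ by at least a constant times $\delta$, by
Lemma~\ref{lem:tangent}(iii).
\end{proof}

\section{Lower bound with few changes}\label{app:few}

We prove the lower bound in Theorem~\ref{thm:minimax}(c). The bound
$c\lambda_n$ is already known, so assume $m\ge\sqrt n$. Keep the seasonal
$\gamma$, $\gamma(\delta)$ and $w$ from the proof of (b). We perturb only the
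first coordinate, so we may take $p=1$. Put
\[
\alpha=\min\{m/n,n^{-1/4}\}\ge n^{-1/2},\qquad
\ell=\lceil C_2\log n\rceil,\qquad \delta=c_2\alpha/\ell^3,
\]
with $C_2$ large and $c_2$ small. It suffices to find admissible random means
for the noises $\gamma$ and $\gamma(\delta)$ that make the two laws of the data
differ by $o(1)$ in total variation.

\subsection{A comparison bound}

Let $\varphi$ be the $N(0,\bI/5)$ density, and let $\dirac_x$ be the point mass
at $x$. For a signed measure $\nu$ with moment tensors
$m_q=\int x^{\otimes q}d\nu$, define
\begin{equation}\label{eq:star}
\|\nu\|_\ast^2=\int\frac{(\nu*\varphi)^2}\varphi
=\iint e^{5\langle x,x'\rangle}\,d\nu(x)\,d\nu(x')
=\sum_{q\ge0}\frac{5^q\|m_q\|_F^2}{q!}.
\end{equation}
We have $\Toep(\gamma)\succeq\frac{1-a}{1+a}\bI=(\sqrt2-1)\bI$. So both
$\Toep(\gamma)$ and $\Toep(\gamma(\delta))$ dominate $(2/5)\bI$. Consider
windows that cover each time at most twice. Either noise is then a sum of
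independent $N(0,\bI/5)$ vectors on the windows and an independent Gaussian
remainder.

Add to the noise independent vectors supported on the windows, with laws
$\mu_r$ in one experiment and $\mu_r'$ in another. If $\mu_r(\{0\})\ge1/2$, then
$\chi^2(\mu_r'*\varphi,\mu_r*\varphi)\le2\|\mu_r-\mu_r'\|_\ast^2$. Kullback--Leibler
divergence is additive and bounded by $\chi^2$. By data processing and
Pinsker's inequality, the two experiments satisfy
\begin{equation}\label{eq:TV}
\mathrm{TV}^2\le\sum_r\|\mu_r-\mu_r'\|_\ast^2.
\end{equation}

\subsection{Matching moments}

Call $(r\ell,(r+1)\ell]$ the $r$th cell. For
$1\le r\le R:=\lfloor n/\ell\rfloor-2$, let $\mathcal I_r$ be the set of
intervals that start in cell $r$ and have length in $[2d,\ell-2d]$. They lie in
cells $r$ and $r+1$. Put $W_r=\sum_{I\in\mathcal I_r}w_{|I|}\one_I\one_I^\top$,
so that $\tr W_r\le C\ell$.

For $1\le k\le\ell$, let
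\[
\tau_{\pm k}=\frac1{2k^2}\prod_{1\le j\le\ell,\ j\ne k}\frac{j^2}{j^2-k^2}
=\frac{(-1)^{k+1}(\ell!)^2}{k^2(\ell-k)!\,(\ell+k)!}.
\]
Then $|\tau_k|\le k^{-2}$. Lagrange interpolation at zero from the nodes $k^2$,
together with symmetry, gives $\sum_k\tau_kk^q=\one\{q=2\}$ for
$1\le q\le2\ell$.

For $I\in\mathcal I_r$ and $1\le|k|\le\ell$, attach the signed weight
$\delta\ell^2w_{|I|}|I|\tau_k$ to the vector $(k/\ell)|I|^{-1/2}\one_I$. These
vectors lie in the unit ball. The absolute weights sum to at most
$C\delta\ell^3\le\alpha$. Let $\mu_r^+$ put the positive weights on their
vectors and its remaining mass at zero. Define $\mu_r^-$ in the same way from
the absolute values of the negative weights. Then $\nu_r=\mu_r^+-\mu_r^-$ has
second moment $\delta W_r$, and its other moments of order at most $2\ell$
vanish.

Let $\mathcal N_r=N(0,\delta W_r)$ and $X\sim\mathcal N_r$. We have
$E\|X\|^2\le\alpha$, and hence $E\|X\|^q\le(q\alpha)^{q/2}$ for $q\ge2$. Write
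\[
\mu_r^+-\mu_r^-*\mathcal N_r
=\{\nu_r-(\mathcal N_r-\dirac_0)\}-(\mu_r^--\dirac_0)*(\mathcal N_r-\dirac_0).
\]
The moments of order at most three of the first term vanish. By
\eqref{eq:star}, its squared norm is at most
\[
2\alpha^2\sum_{q>2\ell}\frac{5^q}{q!}+2\sum_{q\ge4}(5e\alpha)^q\le C\alpha^4.
\]
For the second term, differentiate the kernel in \eqref{eq:star}. This shows
that the second derivative of $x\mapsto\dirac_x$ in a unit direction has
$\|\cdot\|_\ast$-norm at most $Ce^{C\|x\|^2}$, in any dimension. Since $EX=0$,
Taylor's formula gives, for $\|x\|\le1$,
\[
\|\dirac_x*(\mathcal N_r-\dirac_0)\|_\ast
\le CE\big(\|X\|^2e^{C\|X\|^2}\big)\le C'\alpha.
\]
The measure $\mu_r^--\dirac_0$ has total absolute mass at most $2\alpha$. Thus
$\|\mu_r^+-\mu_r^-*\mathcal N_r\|_\ast\le C\alpha^2$.

Let $P^+$ be the law of the noise $\gamma$ plus $\sum_r\xi_r$, with independent
$\xi_r\sim\mu_r^+$. Let $P^-$ be the law of the noise $\gamma(\delta)$ plus
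$\sum_r\xi_r$, with independent $\xi_r\sim\mu_r^-$. By \eqref{eq:TV}, $P^+$ is
within $C(R\alpha^4)^{1/2}\le C\ell^{-1/2}$ of the law with means from
$\mu_r^-$ and noise covariance $\Toep(\gamma)+\delta\sum_rW_r$. Moreover,
\[
\Big\|\Toep(\gamma(\delta))-\Toep(\gamma)-\delta\sum_rW_r\Big\|_F
\le C(\sqrt n\,\delta^2+\ell\delta)=o(1).
\]
Here we used \eqref{eq:taylor} and $\|\Toep(\kappa^w)-\sum_rW_r\|_F\le C\ell$. In
the latter bound, intervals near the ends of the sample contribute $O(\ell)$,
and those longer than $\ell-2d$ contribute $O(1)$ if $C_2$ is large. Both
covariance matrices dominate $(2/5)\bI$, so the two Gaussian laws differ by
$o(1)$ in total variation. Hence $\mathrm{TV}(P^+,P^-)=o(1)$.

\subsection{Enforcing the regime length}

Set $\xi_r=0$ for $r\notin[1,R]$. Under either prior, replace the contribution
$\xi_r$ by $\xi_r\one\{\xi_{r-1}=0\}$. Then no two adjacent cells contribute, so
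all regimes have length at least $2d$. The expected number of changes is at
most $2R\alpha\le2m/\ell$. By Markov's inequality, there are at most $m$ changes
with probability $1-o(1)$.

It remains to show that the replacement changes $P^\pm$ by $o(1)$. Carry it out
for one residue class of $r$ modulo $3$ at a time. At a given stage, condition
on $\xi_{r+1}$ for all $r$ in the current class. The total contribution of
cells $r-1,r,r+1$ is then a function of $(\xi_{r-1},\xi_r)$. These totals are
independent over $r$ in the class, and have norm at most $3$. They are supported
on windows of four cells, which cover each time at most twice.

The stage alters a total only if $\xi_{r-1}$ and $\xi_r$ are both nonzero, which
has probability at most $\alpha^2$. With probability at least $1-2\alpha$ both
are zero, and the total equals a fixed vector, which we subtract. The laws of
the total before and after the stage therefore differ by at most $C\alpha^2$ in
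$\|\cdot\|_\ast$. By \eqref{eq:TV}, each of the three stages costs at most
$C(R\alpha^4)^{1/2}=o(1)$ in total variation.

The two coefficient vectors differ by at least $c\delta$, so
$r_n^\ast(L,m)\ge c\alpha/\log^3n$. \qed

\end{document}
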